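# A Sharp Minimax Result for the Kullback Leibler Bayes Risk under Priors with Few Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Kullback Leibler loss, the minimax risk of a family of distributions equals the supremum of the Bayes risks of all priors. We determine how much of this value is guaranteed to remain when the prior may have only $k$ atoms. Let $\mathcal C_k$ be the supremum of the Bayes risks of such priors. For every family, on any measurable space, we prove that $\mathcal C_k/\log k$ is nonincreasing in $k\ge2$. If the family spans a linear space of finite dimension $m$, it follows that the minimax risk lies between $\mathcal C_k$ and $(\log m/\log k)\,\mathcal C_k$ for $2\le k\le m$. The factor is best possible for all such $k,m$ and every value of the minimax risk in $(0,\log m]$. For $k<m$, the only families with $m$ members and positive risk that attain it are the erasure experiments. The proof rests on a weighted inequality between entropy and extropy.

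## 1 Introduction

Suppose that data are drawn from an unknown member of a family $\mathcal P=(P_\theta)_{\theta\in\Theta}$, and that a statistician describes them by a distribution $Q$. The risk of this choice is the Kullback Leibler distance

$$\mathbb K(P_\theta,Q)=\int\log\frac{dP_\theta}{dQ}\,dP_\theta ,$$

taken to be infinite unless $P_\theta\ll Q$. The minimax risk is $\mathcal R=\inf_Q\sup_\theta\mathbb K(P_\theta,Q)$. Each prior $\pi$ bounds it from below by its Bayes risk $\mathcal I(\pi)$, the mutual information between parameter and data.

J. Krob and H. R. Scholl [KS97] proved that $\mathcal R=\max_\pi\mathcal I(\pi)$ for compact, dominated and uniformly integrable experiments. With a supremum in place of the maximum, the identity needs no assumptions; see J. H. B. Kemperman [Kem74], D. Haussler [Hau97] and B. Nakiboğlu [Nak19]. These theorems do not say how many atoms a prior needs in order to come close to $\mathcal R$. The classical answer is that $m$ atoms achieve $\mathcal R$ for a finite channel with $m$ outputs [Gal68, Section 4.5]. Nearly optimal priors have also been studied in particular models, such as the Gaussian location family [BD26].

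This paper gives the minimax theorem with the optimal constant for every smaller number of atoms. If $\mathcal P$ spans a linear space of dimension at most $m$, and $2\le k\le m$, we show that

$$\frac{\log k}{\log m}\;\mathcal R\;\le\;\sup_{|\operatorname{supp}\pi|\le k}\ \min_Q\int_\Theta\mathbb K(P_\theta,Q)\,\pi(d\theta)\;\le\;\mathcal R. \tag{1}$$

For $k=m$ this is the minimax identity. For a compact family of this kind and $0<\gamma\le1$, it says that $\lceil m^\gamma\rceil$ atoms secure the fraction $\gamma$ of the minimax risk. No smaller number does so for all such families. We obtain (1) from a monotonicity property that holds for all experiments, of finite dimension or not.

The plan of the proof comes from Euclidean geometry. In M. Henk's extension of Jung's theorem [Hen92], and in the work of M. Bădoiu and K. Clarkson on core-sets [BC08], the radius of a simplex is compared with the radii of its faces by deleting one vertex at a time. For a *uniform* prior, the entropy inequality needed for such a deletion is a case of the mean-field inequalities of A. Bristiel and P. Caputo [BC24]. That is the closest earlier result known to us. Least favorable priors, however, are rarely uniform, and the uniform prior may capture an arbitrarily small part of $\mathcal R$. Our main step is to construct an entropy inequality that is tight at a prescribed nonuniform prior.

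Section 2 proves this inequality, derives the theorem, and compares it with earlier bounds. Section 3 gives examples.

## 2 The $k$-Point Capacity of a Statistical Experiment

Logarithms are natural, $0\log0=0$, and $H(u)=-\sum_i u_i\log u_i$.

**Definition 1:** *An* **experiment** *is a nonempty family $\mathcal P=(P_\theta)_{\theta\in\Theta}$ of probability measures on a measurable space. Its* **dimension** *is that of its linear span. It is* **compact** *if it is a compact set in the variational distance.*

*An* **erasure experiment** *with $m$ members is a family $P_i=(1-\delta)R_0+\delta R_i$, $i=1,\dots,m$, where $0<\delta\le1$ and $R_0,\dots,R_m$ are mutually singular probability measures. For $\delta=1$ we omit $R_0$.*

An experiment with $m$ outcomes, or with $m$ members, has dimension at most $m$.

**Definition 2:** *For a prior $\pi$ with masses $p_1,\dots,p_k$ on members $P_1,\dots,P_k$ of $\mathcal P$, put*

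$$P_\pi=\sum_ip_iP_i,\qquad \mathcal I(\pi)=\sum_ip_i\,\mathbb K(P_i,P_\pi).$$

*The* **$k$-point capacity** *$\mathcal C_k$ is the supremum of $\mathcal I(\pi)$ over priors with at most $k$ atoms. The* **capacity** *is $\mathcal C=\sup_k\mathcal C_k$.*

We use the general minimax identity in the following form ([Kem74]; [Nak19, Theorem 1], for order one).

> **(M)** For every experiment, $\mathcal R=\mathcal C$. If this value is finite, exactly one distribution $Q$ attains the infimum defining $\mathcal R$.

The first lemma collects standard facts; compare [Gal68] and [KS97, Lemmas 1 and 2].

**Lemma 1:** *Let $\pi$ be as in Definition 2. Let $U_i=p_i\,dP_i/dP_\pi$ be the posterior probabilities, and let $\mathbb E$ denote expectation under $P_\pi$.*

1. *$\sum_ip_i\mathbb K(P_i,Q)=\mathcal I(\pi)+\mathbb K(P_\pi,Q)$ for every $Q$.*
2. *$\mathcal I(\pi)=H(p)-\mathbb EH(U)$. For a compact experiment, the supremum $\mathcal C_k$ is attained.*
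3. *If $\pi$ maximizes $\mathcal I$ among priors on $P_1,\dots,P_k$ and all $p_i>0$, then $\mathbb K(P_i,P_\pi)=\mathcal I(\pi)$ for all $i$.*
4. *If the dimension is at most $m$, then $\mathcal C=\mathcal C_m\le\log m$.*

**Proof:** Let $f_i$ and $f_\pi$ be densities with respect to a dominating measure $\mu$. The identities in statements 1 and 2 follow by splitting the logarithm.

We have $\mathbb EH(U)=\int\tilde H(p_1f_1,\dots,p_kf_k)\,d\mu$, where $\tilde H$ is the positively homogeneous extension of $H$. This extension is continuous, and $0\le\tilde H(y)\le(\log k)\sum_iy_i$. Hence $\mathcal I$ is continuous in $(p,P_1,\dots,P_k)$, which gives attainment.

For statement 3 take $\mu=\sum_iP_i$, so that $f_i\le1$ and $f_\pi\ge\min_ip_i$. Differentiating $\sum_ip_i\int f_i\log f_i\,d\mu-\int f_\pi\log f_\pi\,d\mu$ in $p_i$ gives $\mathbb K(P_i,P_\pi)-1$. At an interior maximum these derivatives are equal.

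If $\pi$ has more than $m$ atoms, there is a nontrivial relation $\sum_ic_iP_i=0$, and then $\sum_ic_i=0$. On the line through $p$ in direction $c$, the mixture is constant and $\mathcal I$ is affine. So one atom can be removed without decreasing $\mathcal I$. Repeating this proves statement 4. ∎

We shall compare $H(u)$ with a weighted sum of the terms $\eta(u_i)$, where

$$\eta(x)=-(1-x)\log(1-x).$$

The unweighted sum is called the extropy of $u$ [LSA15]. The following functions on $[0,1)$ will be used:

$$\ell(x)=-\log(1-x),\qquad g(x)=\ell(x)-x=\sum_{j\ge2}\frac{x^j}{j},$$

$$b(x)=\frac{g(x)}x=\sum_{j\ge1}\frac{x^j}{j+1},\qquad B(x)=\sum_{j\ge1}\frac{\min(j,3)\,x^j}{j+1}=3b(x)-x-\frac{x^2}3 .$$

**Definition 3:** *A probability vector $p$ with $p_1\ge\dots\ge p_m>0$, $m\ge3$, is* **balanced** *if $p_1\le0.52$ and $p_1+p_2\le0.76$.*

An unbalanced prior has an atom so light that it can be deleted directly, as we shall see in Lemma 4. For balanced priors, the next lemma supplies the weights.

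**Lemma 2:** *Let $p$ be balanced, $s=1-p_1$ and $\sigma=\min(s,0.62)$. There are numbers $w_1,\dots,w_m$ such that, with*

$$\Lambda_i(x)=-\log x-w_i\,(1-\ell(x)),\qquad t=\max_{i\ge2}\frac{w_ip_i}{1-p_i},$$

*the following hold:*

1. *$1\le w_1\le1+b(s)$, and $w_1\le w_i$ for all $i$.*
2. *$\Lambda_i(p_i)=\sum_jw_jg(p_j)$ for all $i$.*
3. *$t<B(\sigma)$. Moreover, $t<1$ and $t+w_1<1/p_1$.*

**Proof:** Note that $p_i\le0.38$ for $i\ge2$, that $\ell(p_i)<1$ for all $i$, and that $-\log p_1=s(1+b(s))$.

For $0\le c\le1/3$, the function

$$q_c(x)=\frac{x(-\log x-c)}{(1-x)^2}$$

increases on $(0,1/2)$. Indeed, its derivative has the sign of $(1+x)(-\log x-c)-(1-x)$. Since $-\log x\ge2(1-x)/(1+x)$, this is at least $1-x-c(1+x)>0$.

*Statement 1.* For any $w_1\in[1,1+b(s)]$, put $\lambda=\Lambda_1(p_1)$ and define

$$w_i=\frac{-\log p_i-\lambda}{1-\ell(p_i)}\qquad(i\ge2).$$

Then $\Lambda_i(p_i)=\lambda$ for all $i$, and

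$$(w_i-w_1)(1-\ell(p_i))=\log\frac{p_1}{p_i}-w_1\log\frac{1-p_i}{1-p_1}. \tag{2}$$

Write $\Delta=p_1-p_i$. If $p_1\le0.38$, the right side of (2) is at least $\Delta(1/p_1-w_1/s)$. This is nonnegative because $w_1p_1/s\le q_0(p_1)\le q_0(0.38)<0.96$.

If $p_1>0.38$, then $w_1\le1+b(0.62)<1.57$ and $(1-p_1)(1-p_i)\ge(1-p_1)(0.24+p_1)>0.36$. The logarithmic mean lies between the geometric and arithmetic means. So the right side of (2) is at least $\Delta(1/0.38-1.57/0.6)\ge0$. In both cases $w_i\ge w_1$.

*Statement 2.* We must choose $w_1$ so that $\lambda=\sum_jw_jg(p_j)$. This equation is equivalent to

$$w_1s+\sum_{i\ge2}w_ig(p_i)=s(1+b(s)). \tag{3}$$

At $w_1=1+b(s)$ the left side is the larger one. At $w_1=1$ we have $\lambda=-\log(p_1s)-1\ge\log4-1$, and hence $p_i(-\log p_i-\lambda)\le e^{-1-\lambda}\le1/4$. As $g(x)/x^2$ increases, for $i\ge2$ we get

$$\frac{w_ig(p_i)}{p_i}\le\frac{g(0.38)}{4\cdot0.38^2\,(1-\ell(0.38))}<0.33<b(0.48)\le b(s).$$

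So at $w_1=1$ the left side of (3) is the smaller one. By continuity (3) has a solution, which we now fix.

*Statement 3.* For $i\ge2$, statements 1 and 2 give

$$w_i(1-p_i)=-\log p_i-\sum_{j\ne i}w_jg(p_j)\le-\log p_i-g(p_1).$$

Since $g(p_1)\le g(0.52)<1/3$, it follows that $t\le q_{g(p_1)}(p_2)$.

If $p_1\le1/3$, then $t\le q_0(1/3)<0.83$. If $1/3<p_1\le0.38$, then $g(p_1)>0.07$ and $t\le q_{0.07}(0.38)<0.89$. In both cases $t<B(\sigma)=B(0.62)=0.9337\ldots$

Now let $p_1>0.38$, so that $\sigma=s\in[0.48,0.62]$. Put $\xi=s-0.24\in[0.24,0.38]$. Then $p_2\le\xi$, and therefore

$$t\le\frac{\xi\log(1+0.24/\xi)+\xi(0.76-\xi)}{(1-\xi)^2}.$$

Let $D(\xi)$ be $(1-\xi)^2(2.6\xi-0.114)$ minus the numerator of this fraction. On $[0.24,0.38]$,

$$D''(\xi)=15.6\xi-8.628+\frac{0.0576}{\xi(\xi+0.24)^2}\le-2.7+1.05<0 .$$

Also $D(0.24)>0.003$ and $D(0.38)>0.005$. Thus $D>0$ on the interval, and $t<2.6\xi-0.114=2.6s-0.738$.

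The function $B$ is convex, with $B(0.53)=0.65007\ldots$ and $B'(0.53)=2.626\ldots$ Its tangent at $0.53$ gives $B(s)\ge2.6s-0.733$ on $[0.48,0.62]$. Hence $t<B(\sigma)$ in this case too.

Finally, $B(\sigma)\le B(0.62)<1$. Comparing power series gives

$$B(\sigma)\le sb'(s)=\frac1{p_1}-1-b(s)\le\frac1{p_1}-w_1 .\qquad∎$$

Statement 2 makes the weighted extropy tangent to the entropy at $p$. The next lemma shows that it stays above the entropy on the whole simplex, although their difference is not convex.

**Lemma 3:** *Let $p$ be balanced, with weights from Lemma 2. For every probability vector $u$,*

$$F(u):=\sum_{i=1}^mw_i\,\eta(u_i)-H(u)\ \ge\ 0 .$$

*We have $F(p)=0$, and every zero of $F$ other than a vertex of the simplex is a permutation of $p$.*

**Proof:** In the interior of the simplex, direct calculation gives

$$\partial_iF(u)=1-\Lambda_i(u_i),\qquad F(u)=\sum_iw_ig(u_i)-\sum_iu_i\Lambda_i(u_i).$$

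Thus an interior point is critical exactly when all $\Lambda_i(u_i)$ are equal. At such a point,

$$F(u)=G(u)+\log u_1+w_1(1-u_1),\qquad\text{where } G(u)=\sum_{i\ge2}w_ig(u_i). \tag{4}$$

By Lemma 2, $p$ is critical and $F(p)=0$. Also, $F$ vanishes at the vertices. It therefore suffices to show that every global minimizer $u$ which is not a vertex is a permutation of $p$.

*Location of a minimizer.* Such a $u$ is interior. Otherwise, moving mass $\varepsilon$ from a positive coordinate to a zero coordinate would change $F$ by $\varepsilon\log\varepsilon+O(\varepsilon)<0$. Hence $u$ is critical.

We may assume that $u_1$ is its largest coordinate. To see this, suppose $u_j>u_1$. Then $\eta(u_j)\ge\eta(u_1)$. For $u_j\le1-1/e$ this holds because $\eta$ increases on $[0,1-1/e]$, and for $u_j>1-1/e$ because $\eta(u_1)\le u_1\le1-u_j\le\eta(u_j)$. Since $w_1\le w_j$, exchanging the two coordinates does not increase $F$.

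The function $\Lambda_i$ strictly decreases up to $1/(1+w_i)$ and strictly increases afterwards. We claim that

$$u_i\le\frac1{1+w_i}\qquad(i\ge2). \tag{5}$$

If this fails for some $i$, then $\Lambda_i'(u_i)>0$. The second-order condition $-\Lambda_1'(u_1)-\Lambda_i'(u_i)\ge0$ then forces

$$\frac1{1+w_i}<u_i\le u_1<\frac1{1+w_1}\le\frac12 .$$

So $w_i>w_1$, and $\Lambda_1(u_1)>\Lambda_i(u_1)\ge\Lambda_i(u_i)$. This contradicts criticality and proves (5).

Since $t<1$, the vector $p$ also satisfies (5). The difference $\Lambda_i(u_i)-\Lambda_i(p_i)$ does not depend on $i$. Consequently the differences $u_i-p_i$, $i\ge2$, are all negative, all positive, or all zero. We exclude the first two cases.

*Case 1: $u_i<p_i$ for all $i\ge2$.* Write $1-u_1=s(1-z)$ with $0<z<1$, and let $v=\sqrt z$. By (3) and (4),

$$F(u)=G(u)-(1-z)G(p)+s(1-z)\big[b(s)-b(s(1-z))\big]. \tag{6}$$

For $0\le x\le1$ and $j\ge2$, nonnegativity of a square and Bernoulli's inequality give

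$$x^j\ \ge\ 2(1-v)x^{j/2}-(1-v)^2\ \ge\ 1-z-(1-v)\,j\,(1-x).$$

Take $x=u_i/p_i$, multiply by $w_ip_i^j/j$, and sum over $j\ge2$ and $i\ge2$. This yields

$$G(u)-(1-z)G(p)\ \ge\ -(1-v)\sum_{i\ge2}\frac{w_ip_i}{1-p_i}(p_i-u_i)\ \ge\ -(1-v)\,t\,sz .$$

Inserting this in (6), we obtain

$$F(u)\ge sz(1-v)\Big[\sum_{j\ge1}\frac{c_js^j}{j+1}-t\Big],\qquad c_j=(1+v)\frac{1-(1-z)^j}{z}.$$

The $c_j$ increase with $j$, and

$$c_1=1+v,\qquad c_2=2+v(1-v)(2+v),\qquad c_3=3-v+v(1-v)(4+v-2v^2-v^3).$$

So $c_2\ge2$, and $c_j\ge3-v$ for $j\ge3$. The tail $\rho=\sum_{j\ge3}\sigma^j/(j+1)$ satisfies $\rho\le\sigma^3/(4(1-\sigma))\le\sigma/2$. Therefore

$$\sum_{j\ge1}\frac{c_js^j}{j+1}\ \ge\ B(\sigma)+v\Big(\frac\sigma2-\rho\Big)\ \ge\ B(\sigma)\ >\ t .$$

Hence $F(u)>0$, which is impossible for a minimizer.

*Case 2: $u_i>p_i$ for all $i\ge2$.* Put $r_i=p_i/(1-p_i)$. Write $1-u_1=s(1+z)$ and $y=z/r_1$, so that $u_1=p_1(1-y)$ with $0<y<1$. Some $i\ge2$ has $u_i\ge p_i(1+z)$. For this $i$, criticality and (5) give

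$$\begin{aligned}
\log(1-y)+w_1\log(1+z)&=\Lambda_1(p_1)-\Lambda_1(u_1)\\
&\ge\Lambda_i(p_i)-\Lambda_i(p_i(1+z))\\
&=\log(1+z)+w_i\log(1-r_ir_1y).
\end{aligned}$$

Since $r_ir_1\le1$ and $w_ir_i\le t$, concavity of the logarithm gives $w_i\log(1-r_ir_1y)\ge tr_1\log(1-y)$. Moreover $tr_1<1$, because $t<1/p_1-w_1\le1/r_1$. It follows that

$$0\le(w_1-1)\log(1+z)+(1-tr_1)\log(1-y)\le z\Big(w_1+t-\frac1{p_1}\Big)<0 .$$

This contradiction leaves only $u=p$. ∎

We can now bound the loss of capacity caused by deleting one well-chosen member of a finite experiment.

**Lemma 4:** *Let $(P_1,\dots,P_m)$, $m\ge3$, have capacity $C$. Some subfamily of $m-1$ members has capacity at least*

$$\frac{\log(m-1)}{\log m}\,C .$$

*Some such subfamily exceeds this bound, unless $C=0$ or the family is an erasure experiment.*

**Proof:** Assume $C>0$, and take an optimal prior $\pi$ with $p_1\ge\dots\ge p_m$. If $p_m=0$, we delete $P_m$ and lose nothing. So let $p_m>0$.

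Let $\pi^{(i)}$ be $\pi$ conditioned on the complement of $\{i\}$, and put $d_i=\mathbb K(P_{\pi^{(i)}},P_\pi)$. Statements 1 and 3 of Lemma 1 give $\mathcal I(\pi^{(i)})=C-d_i$. It thus suffices to show that

$$\min_id_i\le\frac C{W_m},\qquad\text{where } W_m=\frac{\log m}{\log(m/(m-1))}, \tag{7}$$

with equality only for erasure experiments. Note that $dP_{\pi^{(i)}}/dP_\pi=(1-U_i)/(1-p_i)$.

*Unbalanced priors.* Let $\psi(x)=x\log x-x+1$ and $a=p_m$. On $[0,1/a]$ consider

$$h(x)=\frac{\psi(x)}{\psi(1/a)}-\psi\Big(\frac{1-ax}{1-a}\Big),\qquad h''(x)=\frac1{x\,\psi(1/a)}-\frac{a^2}{(1-a)(1-ax)} .$$

We have $h(1)=h'(1)=h(1/a)=0$, so $h''$ vanishes at some $x_0\in(1,1/a)$. As $h''$ decreases, $h$ is convex on $[0,x_0]$ and concave on $[x_0,1/a]$. It is therefore nonnegative on both intervals. Taking expectations at $x=U_m/a$ gives

$$d_m\le\frac{\mathbb K(P_m,P_\pi)}{\psi(1/a)}=\frac C{\psi(1/a)} .$$

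Since $p$ is unbalanced, $a<\max\{0.48/(m-1),\,0.24/(m-2)\}=0.48/(m-1)$. For $m=3$ this gives $\psi(1/a)>\psi(25/6)>2.77>W_3$. For $m\ge4$ it gives $1/a>3m/2$, and

$$\psi(3m/2)-m\log m=m\Big[\tfrac12\log m+\tfrac1m-\tfrac32\big(1-\log\tfrac32\big)\Big]>0,$$

because the bracket exceeds $0.05$ at $m=4$ and increases with $m$. As $W_m<m\log m$, inequality (7) holds strictly for every $m\ge3$.

*Balanced priors.* Take $w$ and $F$ from Lemmas 2 and 3. Since $\mathbb EU_i=p_i$, we have $(1-p_i)d_i=\eta(p_i)-\mathbb E\eta(U_i)$. Together with $C=H(p)-\mathbb EH(U)$ and $F(p)=0$, this gives

$$C=\sum_iw_i(1-p_i)\,d_i+\mathbb EF(U). \tag{8}$$

Apply Lemma 3 to $p$ with its coordinates $i$ and $j$ exchanged. This shows that $(w_i-w_j)(\eta(p_i)-\eta(p_j))\le0$. As $\eta$ strictly increases on $[0,0.52]$, we get $(w_i-w_j)(p_i-p_j)\le0$. Summing over $i,j$ gives $\sum_iw_ip_i\le\frac1m\sum_iw_i$. With $\bar u=(1/m,\dots,1/m)$, another application of Lemma 3 yields

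$$\sum_iw_i(1-p_i)\ \ge\ \Big(1-\frac1m\Big)\sum_iw_i\ =\ \frac{\log m+F(\bar u)}{\log(m/(m-1))}\ \ge\ W_m . \tag{9}$$

Now (7) follows from (8), (9) and $F\ge0$.

If equality holds in (7), then $F(\bar u)=0$ and $\mathbb EF(U)=0$. By Lemma 3, $p=\bar u$, and $U$ is almost surely equal to $\bar u$ or to a vertex. Since $dP_i/dP_\pi=mU_i$, all $P_i$ agree on $\{U=\bar u\}$, and the remaining mass of $P_i$ lies on $\{U_i=1\}$. That mass is positive because $C>0$. So the family is an erasure experiment. ∎

Geometrically, the capacity is the radius of the smallest Kullback Leibler ball containing the family. Lemma 4 says that some face of a simplex retains a definite fraction of this radius. The fractions telescope, which leads to the main result.

**Theorem 1: Minimax Theorem for Priors with $k$ Atoms**

*Let $\mathcal P$ be any experiment, with minimax risk $\mathcal R$.*

1. *The sequence $\mathcal C_k/\log k$, $k\ge2$, is nonincreasing.*

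2. *If $\mathcal P$ has dimension at most $m$, then for $2\le k\le m$,*
$$\mathcal C_k\ \le\ \min_Q\,\sup_{\theta}\,\mathbb K(P_\theta,Q)\ \le\ \frac{\log m}{\log k}\ \sup_{|\operatorname{supp}\pi|\le k}\ \min_Q\int_\Theta\mathbb K(P_\theta,Q)\,\pi(d\theta). \tag{10}$$

3. *Let $\mathcal P$ be compact and of dimension at most $m$. There is a single list $\theta_1,\dots,\theta_m$, possibly with repetitions, such that for every $k=2,\dots,m$ some prior on $\{\theta_1,\dots,\theta_k\}$ has Bayes risk at least $(\log k/\log m)\,\mathcal R$. If $\mathcal R>0$ and the second inequality in (10) is an equality for some $k<m$, then $\mathcal P$ contains an erasure experiment with $m$ members and minimax risk $\mathcal R$.*

4. *For every $m\ge2$ and $r\in(0,\log m]$, there is an experiment of dimension $m$ with $\mathcal R=r$ for which the second inequality in (10) is an equality for all $k=2,\dots,m$.*

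**Proof:** Apply Lemma 4 to every list of $k+1$ members of $\mathcal P$ and take the supremum. This gives $\mathcal C_k\ge\mathcal C_{k+1}\log k/\log(k+1)$, which is statement 1.

If the dimension is at most $m$, then (M) and Lemma 1 give $\mathcal R=\mathcal C_m<\infty$, and the infimum defining $\mathcal R$ is attained. By Lemma 1, the supremum on the right of (10) is $\mathcal C_k$. So statement 2 follows from statement 1.

In the compact case, Lemma 1 provides a list of $m$ members with capacity $\mathcal R$. Delete members successively by Lemma 4 until two remain, and number the members in the reverse order of deletion. The first $k$ of them have capacity at least

$$\mathcal R\prod_{j=k+1}^m\frac{\log(j-1)}{\log j}=\frac{\log k}{\log m}\,\mathcal R .$$

If equality holds on the right of (10) for some $k<m$, statement 1 forces $\mathcal C_{m-1}=\mathcal R\log(m-1)/\log m$. When $\mathcal R>0$, the last assertion of Lemma 4 shows that the list is an erasure experiment. This proves statement 3.

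For statement 4, take an erasure experiment with $m$ members and $\delta=r/\log m$. Its members are linearly independent. Under any prior, the posterior equals the prior on the common component and is a vertex on the others. Hence $\mathcal I(\pi)=\delta H(p)$, so that $\mathcal C_k=\delta\log k$ for $k\le m$ and $\mathcal R=r$. ∎

Two earlier estimates should be compared with (10). The first comes from drawing $k$ atoms at random from an optimal prior with $m$ atoms. The standard resolvability calculation (compare [Hay06]) then gives $\mathcal R-\mathcal C_k\le\log(1+(m-1)/k)$, which says nothing when $\mathcal R$ is small. Theorem 1 replaces it by

$$\mathcal R-\mathcal C_k\le\frac{\mathcal R}{\log m}\,\log\frac mk .$$

This bound is always smaller, and it is attained at every value of $\mathcal R$.

The second is $\mathcal R\le\eta_{\rm KL}\log m$, where $\eta_{\rm KL}$ is the contraction coefficient of the experiment. O. Ordentlich and Y. Polyanskiy [OP22] showed that this coefficient is determined by pairs of members and is comparable to the squared Hellinger diameter. That gives the case $k=2$ of (10) up to a constant factor. Since $\mathcal C_2\le\eta_{\rm KL}\log2$, the case $k=2$ of Theorem 1 implies the contraction bound, and it has the optimal constant.

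## 3 Examples

*Three outcomes.* The first examples in [KS97] are Binomial, truncated Poisson and truncated Geometric families with three outcomes. By Theorem 1, every compact family with three outcomes contains a pair of distributions whose minimax risk is at least $\log2/\log3=0.6309\ldots$ times that of the whole family. The three point masses show that this number cannot be raised.

*The weights.* For the uniform prior on three points, $w_1=w_2=w_3\approx1.355$, and the left side of (9) equals $W_3\approx2.710$. For $p=(0.52,0.24,0.24)$, equation (3) gives $w\approx(1.149,1.487,1.487)$, and the left side of (9) is about $2.812$. The lighter atoms receive the larger weights, and the bound on the deletion loss improves.

*Uniform priors.* Let $P_2=\dots=P_m$ be singular to $P_1$. The capacity is $\log2$, whereas the uniform prior has Bayes risk $H(1/m,1-1/m)$, which tends to zero as $m\to\infty$. By continuity, the same gap occurs for nearby families of dimension $m$. A comparison with the Bayes risk of the uniform prior therefore does not give Lemma 4.

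*The role of the dimension.* Fix $r>0$ and $k\ge2$, and let $m$ grow in statement 4 of Theorem 1. These experiments can be realized on $m+1$ outcomes, so they satisfy all the assumptions of [KS97]. Their minimax risk stays equal to $r$, while $\mathcal C_k=r\log k/\log m$ tends to zero. Hence no factor depending only on $k$ and $\mathcal R$ can replace the one in (10). This differs from Euclidean space, where a bounded number of points determines the radius of a set to a given relative accuracy in every dimension [BC08].

For an experiment of infinite dimension, statement 1 of Theorem 1 still applies. Whenever a prior with $m$ atoms has Bayes risk at least $\mathcal R-\varepsilon$, it gives $\mathcal C_k\ge(\mathcal R-\varepsilon)\log k/\log m$ for all $2\le k\le m$.
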